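# A/B Testing with Unknown Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm has $I$ ideas and $N$ users with which to test them. Azevedo, Deng, Montiel Olea, Rao and Weyl showed that the best allocation of users depends on the tail of the distribution of idea quality. We ask whether a firm that can test sequentially needs to know this distribution. Qualities are i.i.d. with a finite mean, and noise is Gaussian with known variance $\sigma^2$ per user. Let $s=\sigma\sqrt{I/N}$ be the standard error of one test when users are split equally.

For every $\varepsilon>0$ we construct one strategy that, under every distribution, earns at least $1-\varepsilon$ times the payoff of the best informed sequential strategy, less $C(\varepsilon)s$. The informed benchmark pays a fee of $(\log I)^4\sigma/\sqrt N$ per implemented idea, which is necessary up to the power of the logarithm. Now take many ideas, and consider all distributions for which the benchmark is at least $Ms$. The share of the benchmark that can be guaranteed tends to one as $M\to\infty$, is below one for every $M$, and tends to zero as $M\to0$.

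## 1 Introduction

A firm that screens ideas with experiments must decide how thinly to spread its users. Azevedo et al. (2020) showed that the decision turns on the tail of the distribution of quality. When data are scarce and the average idea is harmful, a tail coefficient below three calls for many small tests, and one above three calls for a few large ones.

Following this advice requires knowing the part of the distribution that is observed least often. Azevedo et al. fit a Student $t$ model to past experiments and optimize against the fit. Their model also fixes all sample sizes in advance, although a real firm can stop an unpromising test and reuse the traffic.[1]

This paper lets the firm experiment sequentially and gives it no information about the distribution. We compare it with an informed firm that knows the distribution and uses the best sequential strategy. The outcome depends on one number, the value of the entire experimentation program measured in standard errors of a single test.

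Section 2 sets up the model, with i.i.d. qualities and Gaussian noise of known variance. Section 3 gives the main results. For each $\varepsilon$, a single strategy earns a share $1-\varepsilon$ of the informed firm's payoff, less a fixed number of standard errors (Theorem 1). This number does not depend on the distribution, the number of ideas or the number of users. Only a finite mean is required. In the comparison, the informed firm pays a fee per implemented idea, which is a vanishing fraction of a standard error.

Earlier guarantees for empirical Bayes design concern additive regret, with the prior held fixed or confined to a parametric or bounded class.[2] Such bounds say little when data are scarce and tails are fat, because the value per idea then tends to zero and comes from a vanishing fraction of ideas. To our knowledge, Theorem 1 is the first guarantee of a share arbitrarily close to one that holds uniformly over all priors and budgets.

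The standard error is the right unit (Theorem 2). Suppose there are many ideas and the program is known only to be worth at least $M$ standard errors. Then every strategy loses a positive share under some distribution, and this share tends to one as $M\to0$. So ignorance of the distribution is asymptotically free, in the worst case, exactly when the program is worth many standard errors.

We then return to the priors of Azevedo et al. For a fixed prior with a negative mean, the fee can be dropped once $N$ outgrows $(\log I)^{12}$ (Corollary 1). Suppose also that the tail coefficient is below three, data are scarce, and many ideas exceed one standard error. Then the uninformed strategy earns an unbounded multiple of what the best informed static design earns (Corollary 2).[3] Section 4 shows that the fee cannot be dropped in general. All proofs are in the Appendix.

[1] Azevedo et al. (2023) and Sudijono et al. (2024) develop the static problem with a known prior. Schmit et al. (2018) study sequential screening with a known prior.

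[2] The empirical Bayes approach is due to Robbins (1964). Karunamuni (1988) proves convergence of the Bayes risk when each component is a truncated sequential test. You (2026) uses past studies to design a new one-shot experiment, with regret rates for Gaussian priors and for priors with bounded support. Coey and Hung (2022) treat selection from given data under a parametric prior. Adusumilli et al. (2026) estimate priors and effects from adaptive experiments whose sampling rules are given.

[3] Logarithmic gains from adaptive sampling are known in sparse detection (Haupt et al., 2011) and in the search for a biased coin. For two-point distributions, Jamieson et al. (2016) adapt to unknown parameters within logarithmic factors. A logarithmic price for an unknown scale also arises in the restart problem of Luby et al. (1993).

## 2 The Sequential A/B Testing Problem

### 2.1 Model

There are $I$ ideas. Their qualities $\Delta_i$ are drawn independently from a prior $G$ with a finite mean. After $t$ users have been assigned to idea $i$, the firm has observed the path
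$$X_i(t)=\Delta_i t+\sigma B_i(t)$$
up to time $t$. The $B_i$ are standard Brownian motions, independent of each other and of the qualities.

A *strategy* proceeds in finitely many steps. In each step it picks an idea and follows that idea's path until a stopping time. It may use all earlier observations, randomize, and return to earlier ideas. It may never use more than $N$ users in total. At the end it implements a set $S$ of ideas, and its payoff is
$$\Pi(G)=\mathbb E_G\Big[\sum_{i\in S}\Delta_i\Big].$$
The *informed value* with a fee $x\ge0$ is
$$V_x(G)=\sup\ \mathbb E_G\Big[\sum_{i\in S}(\Delta_i-x)\Big],$$
where the supremum is over all strategies and is taken separately for each $G$.

### 2.2 Discussion

A strategy that fixes its sample sizes $n_i$ in advance obtains normal signals with variances $\sigma^2/n_i$. This is the model of Azevedo et al. (2020) with a common prior and noise level. We call such strategies *static*, and write $V^{\rm static}(G)$ for their best payoff with no fee.

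The uninformed firm has no archive of past experiments. Whatever it learns about $G$ is paid for out of the same $I$ ideas and $N$ users.

### 2.3 Assumptions and Notation

The firm knows $I$, $N$ and $\sigma$. The prior need not have a density, a variance or a regular tail. We write
$$s=\sigma\sqrt{I/N},\qquad \kappa=(\log I)^4\frac{\sigma}{\sqrt N}=\frac{(\log I)^4}{\sqrt I}\,s .$$
Here $s$ is the standard error of a test under an equal split. Up to the logarithm, $\kappa$ is the standard error of a test that uses the whole budget.

## 3 Theoretical Results

### 3.1 Main Result: Experimenting Without the Prior

**Theorem 1** (A Strategy for Every Prior). *For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ with the following property. For all $I$, $N$ and $\sigma$ there is a strategy, depending only on $(\varepsilon,I,N,\sigma)$, such that*
$$\Pi(G)\ \ge\ (1-\varepsilon)\,V_\kappa(G)-C(\varepsilon)\,s$$
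*for every prior $G$ with a finite mean.*

The additive loss is a total over all $I$ ideas. For comparison, splitting users equally and implementing the positive estimates can lose a constant times $Is$.

The strategy spends a small part of its ideas and users on surveys at geometrically spaced scales. It uses them to estimate the cost and value of a large class of sequential tests, and runs the best affordable test on the remaining ideas. A final experiment on the selected ideas protects it against misleading surveys.

To see why one standard error is the relevant unit, sort the good ideas by size. Ideas much larger than $s$ may be too rare to learn about, but a cheap test applied to every idea catches them. If ideas of size $r\le s$ supply a substantial part of the informed value $V$, then the informed firm discovers on the order of $V/r$ of them. When $V/s$ is large, a survey with a small share of the budget should also discover many.

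Turning this into a proof raises three difficulties.

1. The surveys must be nearly as productive as any test tailored to $G$, including tests that quickly discard bad ideas of many different sizes. An information inequality bounds the power of every affordable test in terms of the cost of our surveys.
2. The informed firm may implement many ideas on weak evidence, so that its value is a small difference between large gains and losses. We use unbiased estimates, and postpone acceptances until the estimation error is covered by the fee.
3. A bound that treats all scales alike would lose powers of $\log I$ in the additive term. We avoid this with separate surveys for outliers, whose errors decline geometrically across scales.

### 3.2 When the Prior Matters

Define the share that can be guaranteed in programs worth at least $M>0$ standard errors:
$$\rho_I(M)=\sup_{\text{strategies}}\ \inf_{G:\ V_\kappa(G)\ge Ms}\ \frac{\Pi(G)}{V_\kappa(G)} .$$
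By a change of units, it does not depend on $N$ or $\sigma$.

**Theorem 2** (The Price of Not Knowing the Prior).

1. $\displaystyle\lim_{M\to\infty}\liminf_{I\to\infty}\rho_I(M)=1$.
2. *For every $M>0$,* $\displaystyle\limsup_{I\to\infty}\rho_I(M)<1$.
3. *For every $M\in(0,1)$,* $\displaystyle\limsup_{I\to\infty}\rho_I(M)\le \frac{25}{\log(1/M)}+6M^{1/4}$.

The hard priors consist of slightly harmful ideas and a few outliers of unknown size. The firm must choose how to search before it has seen an outlier, and no test is best for two sizes at once.

Part 3 rests on a constraint on power curves. Measure quality in units of $s$. Suppose a test uses on average at most $N/I$ users on an idea of quality zero, and almost never implements such an idea. Then its probability $p(\delta)$ of implementing quality $\delta$ satisfies, for each $a>0$,
$$\int_a^\infty \frac{p(\delta)}{\delta^3}\,d\delta\le\sqrt{\frac{\pi e}{2}}+o(1).$$
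A test tuned to one small $\delta$ has power close to $\delta^2/2$. Attaining this power at all small $\delta$ would make the integral diverge logarithmically.

### 3.3 Fat Tails

For a fixed prior with a negative mean, the fee is immaterial unless the budget is very small.

**Corollary 1** (No Fee). *Fix $\sigma$ and a prior $G$ with a finite negative mean and $\Pr(\Delta>0)>0$. Let $I\to\infty$ and $N/(\log I)^{12}\to\infty$. If $V_0(G)/s\to\infty$, then the strategy of Theorem 1 satisfies $\liminf \Pi(G)/V_0(G)\ge1-\varepsilon$.*

**Corollary 2** (Fat Tails). *Fix $\sigma$ and a prior with a negative mean. Suppose it has a smooth density $g$ with bounded derivatives, $g(0)>0$, and $g(\delta)\sim\alpha c|\delta|^{-\alpha-1}$ as $|\delta|\to\infty$, where $c>0$ and $1<\alpha<3$. Suppose that*
$$N/I\to0,\qquad N/(\log I)^{12}\to\infty,\qquad I\Pr(\Delta>s)\to\infty .$$
*Then the strategy of Theorem 1 satisfies*
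$$\liminf\frac{\Pi(G)}{V_0(G)}\ge1-\varepsilon,\qquad \liminf\ \frac{\Pi(G)}{(\log s)^{(\alpha-1)/2}\,V^{\rm static}(G)}>0 .$$

The condition $N/I\to0$ is the small-sample limit of Azevedo et al., in which the standard error is large relative to a typical idea. A static design must then use a threshold of order $s\sqrt{\log s}$ to keep out false positives. A sequential design can retest the few ideas that look good, and so collects outliers of order $s$. Corollary 2 says that this advantage survives in full, up to the factor $1-\varepsilon$, when the prior is unknown.

## 4 Additional Results and Limitations

The fee in Theorem 1 cannot be removed, and it must contain a logarithmic factor.

**Proposition 1** (Necessity of the Fee). *Fix $\varepsilon\le1/2$ and any constant $C$. For large $I$, no strategy satisfies the guarantee of Theorem 1 with $\kappa$ replaced by $\kappa_0=\frac1{10}\sqrt{\log I}\;\sigma/\sqrt N$.*

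The reason is that all ideas might share a quality too small for the whole budget to sign reliably. The informed firm knows the sign and can act on it $I$ times.

We have not determined the best power of the logarithm in the fee, or the exact order of $\rho_I(M)$ for small $M$. The strategy depends on $\varepsilon$, and we make no claim that it can be computed efficiently. The constants and the factor $(\log I)^4$ are too large to give a useful numerical bound for a program with a few thousand experiments.

## 5 Conclusion

The tail of the quality distribution determines which experiments an informed firm should run. A firm that tests sequentially can learn enough about it along the way, provided its program is worth many standard errors of one test. When the program is worth much less than one standard error, knowledge of the distribution can account for almost all of its value. Finding a practical strategy with a comparable guarantee remains open.

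## A Proofs

### A.1 Notation

Except in the proofs of the corollaries, we choose units so that $\sigma=1$ and $N=I$. Then $s=1$ and $\kappa=\Lambda^4/\sqrt I$, where $\Lambda=\log I$. The normal density with mean $\mu$ and variance $z$ is $\phi(\cdot\,|\mu,z)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

A *test* is a possibly randomized rule for one idea. It consists of a bounded stopping time and a decision whether to implement. Under quality $\delta$, its *power* $p(\delta)$ is the probability of implementing and its *cost* $c(\delta)$ is the mean number of users. Their averages under $G$ are $\bar p$ and $\bar c$. Its *value at fee $x$* is $\int(\delta-x)p\,dG$. A *fresh sample* is a new segment of the idea's path, which is independent of earlier data given quality. Put
$$v=\sup\Big\{\int(\delta-\kappa)p\,dG:\ \bar c\le1\Big\},\qquad u=v+1/I .$$

We use three standard facts, for $a,b>0$. Brownian motion hits the line $-a-bt$ with probability $e^{-2ab}$. A Brownian bridge from zero to zero hits it with probability at most $e^{-2ab}$. Brownian motion hits $-a+bt$ in mean time $a/b$.

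In the proof of Theorem 1 we fix $\varepsilon\le1/100$. Constants $C$ depend only on $\varepsilon$, and $I$ exceeds a bound that depends only on $\varepsilon$. All $O(\cdot)$ and $o(\cdot)$ terms in that proof are uniform over priors and tests. A term is *negligible* if it is $O(I^{-10})$. Every such term comes from a Gaussian deviation of at least $7\sqrt\Lambda$ standard deviations, possibly weighted by a polynomial of degree at most two in quality or in the observation.

### A.2 Basic Results

Part (a) below is the usual relaxation of a hard budget to an expected one (see Guha and Munagala, 2007).

**Lemma A.1.**

(a) $V_\kappa(G)\le Iv$.

(b) *The value at fee $\kappa$ of any test is at most $\max\{1,\bar c\}\,v$.*

(c) *If $4\kappa\le r\le1$, then $\mathbb E[\Delta;\Delta>r]\le C\Lambda r^{-2}u$.*

*Proof.* (a) Given a strategy and one idea, put the idea in a uniformly random position and simulate the other $I-1$ ideas from $G$. This defines a test with $\bar c\le1$. Its value is $1/I$ times the strategy's payoff net of fees.

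(b) Run the test with probability $1/\max\{1,\bar c\}$, and otherwise discard the idea.

(c) Take $800\Lambda/r^2$ users and implement if the sample mean exceeds $r/2$. The loss on qualities below $\kappa$ is negligible. A quality $\delta>r$ is implemented with probability at least $1/2$, and has $\delta-\kappa\ge\delta/2$. Now apply (b). □

**Lemma A.2** (Information Inequality). *If an event $E$ is determined at a bounded stopping time $\tau$, then*
$$\big(\sqrt{P_y(E)}-\sqrt{P_\theta(E)}\big)^2\le\tfrac12(y-\theta)^2\,\mathbb E_\theta\tau .$$
*In particular, $P_y(E)\le2P_\theta(E)+(y-\theta)^2\,\mathbb E_\theta\tau$.*

*Proof.* By Wald's identity, the right side of the display is the Kullback–Leibler divergence between the stopped laws. It bounds $\int(\sqrt{dP_y}-\sqrt{dP_\theta})^2$, which bounds the left side. □

A *survey* with budget $A$ applies a fixed procedure to new ideas, one at a time. It is charged one unit per idea and one per user, and it halts rather than exceed a total charge of $A$. It retains the first $n$ ideas, where $n$ is the largest power of two not exceeding the number completed. For the analysis, we extend its ideas to an infinite i.i.d. sequence.

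**Lemma A.3** (Surveys). *Let $h$ bound the mean charge per idea, and suppose $\gamma A\ge h$. For each fixed $n$, let $D_n\ge0$ be a statistic of the first $n$ ideas with $\mathbb ED_n\le\beta/n$. With probability at least $1-2\gamma$, the survey completes an idea and the retained $n$ satisfies $D_n\le8\beta h/(\gamma^2A)$.*

*Proof.* By Markov's inequality, the first $\lfloor\gamma A/h\rfloor$ ideas are completed with probability at least $1-\gamma$. In that case $n\ge\gamma A/(4h)$. The sum of $\mathbb ED_n$ over powers of two in this range is at most $8\beta h/(\gamma A)$. Apply Markov's inequality again. □

### A.3 Proof of Theorem 1

We construct a strategy with
$$\Pi(G)\ge(1-62\varepsilon)Iv-C. \tag{A.1}$$
The theorem follows from Lemma A.1(a) after rescaling $\varepsilon$. Bounded values of $I$ are covered by enlarging $C$, since splitting users equally and implementing the positive estimates earns at least $I\,\mathbb E\Delta^+-I\ge Iv-I$.

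#### Part 1: Candidate Tests

Set $t_{-1}=0$ and, for $k\ge0$,
$$t_k=\varepsilon2^k,\qquad b_k=40\sqrt{\Lambda/(\varepsilon t_k)} .$$
Let $K$ and $\ell$ be the least indices with $t_K\ge I^{3/4}$ and $t_\ell\ge I^{1/20}$. Put $r_0=4/\varepsilon$ and $\kappa'=\varepsilon\kappa/16$. For large $I$ we have $\kappa\le b_K/4$.

A *threshold rule* looks at the path at times $\varepsilon,2\varepsilon,\dots,t_K$. It rejects if $X_t\le x^-(t)$, accepts if $X_t>x^+(t)$, and otherwise continues. The thresholds $x^-\le x^+$ are rational or infinite, and they coincide at $t_K$. A *base rule* is a finite mixture of threshold rules with rational weights.

A *candidate* is specified by a base rule and an index $k_*\in\{0,\dots,K\}$. Write $t_*=t_{k_*}$, and call the candidate *patient* if $k_*>\ell$. It modifies the base rule in three ways.

1. An acceptance before $t_*$ is postponed until $t_*$.
2. If the candidate is patient, a rejection before $\nu\wedge t_\ell$ is postponed until that time, where $\nu=\inf\{t:X_t\le r_0t/2-1\}$.
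3. Let $\tau\in[\varepsilon,t_K]$ be the stopping time after these two changes. For $k=0,\dots,K$, if $\tau>t_{k-1}$, the main path is paused at $t_{k-1}$ for *check $k$*. This is a fresh sample of size $\varepsilon t_k$ with mean $Z_k$. The idea is implemented at once if $Z_k>b_k$ and discarded at once if $Z_k<-b_k$. Otherwise it *passes*, and the main path resumes.

The check samples are not part of the main path. There are countably many candidates, and we fix an enumeration. Define
$$\psi_k(\delta)=P_\delta(|Z_j|\le b_j\text{ for all }j\le k),\quad e_k(\delta)=P_\delta(Z_k>b_k),\quad S_k(\delta)=P_\delta(\tau>t_k),$$
with $\psi_{-1}=S_{-1}=1$. A candidate's value at fee $\kappa/2$ is $w=\sum_{k=k_*}^Ka_k+\sum_{k=0}^Kg_k$, where
$$a_k=\int(\delta-\tfrac\kappa2)\,\psi_k\,P_\delta(t_{k-1}<\tau\le t_k,\text{ accept})\,dG,\qquad g_k=\int(\delta-\tfrac\kappa2)\,\psi_{k-1}e_kS_{k-1}\,dG .$$
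Its mean cost is
$$\bar c=\varepsilon^2+\sum_{k=0}^K\int\psi_k\,\mathbb E_\delta\big[(\tau\wedge t_k-t_{k-1})^++\varepsilon t_{k+1}1\{\tau>t_k\}\big]\,dG. \tag{A.2}$$

The term $g_0$ is the same for all candidates. Up to negligible terms, check $k$ implements only qualities $\delta\ge b_k/2\ge2\kappa$, for which $0\le\delta-\kappa/2\le2(\delta-\kappa)$. Applying Lemma A.1(b) to the test that implements only through checks gives
$$\sum_k|g_k|\le5u\qquad\text{whenever }\bar c\le2. \tag{A.3}$$

**Claim 1** (A Nearly Optimal Candidate). *Some candidate has $\bar c\le1+11\varepsilon$ and*
$$w-\kappa\bar p/4-2\kappa'/t_*\ \ge\ (1-\varepsilon)v-3/I .$$

*Proof.* STEP 1: *Truncation.* Take a test with mean cost at most one and value at least $v-1/I$ at fee $\kappa$. It runs past $t_K/2$ with probability at most $2/t_K$. In that event stop it, take a fresh sample of size $\varepsilon t_K/2$, and accept if the mean exceeds $\kappa$.

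For each $\delta$, this last decision falls short of $(\delta-\kappa)^+$ by at most $(\varepsilon t_K/2)^{-1/2}$ in expectation. So the value falls by $O(I^{-9/8})$, and the mean cost rises by at most $\varepsilon$. Round the stopping time up to a positive multiple of $\varepsilon$. The resulting test stops by $t_K$ and has mean cost in $[\varepsilon,1+2\varepsilon]$.

STEP 2: *Thresholds.* This is a classical monotonicity argument (compare Sobel, 1953). For $\lambda\ge0$, maximize value minus $\lambda\bar c$ over tests that stop at a time in $\{\varepsilon,\dots,t_K\}$. Let $P(t,x)=\mathbb E[\Delta-\kappa\mid X_t=x]$. The value function satisfies $U(t_K,\cdot)=P(t_K,\cdot)^+$ and
$$U(t,x)=\max\big\{P(t,x)^+,\ \mathbb E[U(t+\varepsilon,X_{t+\varepsilon})\mid X_t=x]-\lambda\varepsilon\big\}.$$
The posterior, and hence the law of $X_{t+\varepsilon}$, is stochastically increasing in $x$. Also $P(t,X_t)$ is a martingale. By backward induction, $U\ge0$ is nondecreasing in $x$ and $U-P\ge0$ is nonincreasing. Thus $\{U=0\}$ is a lower half-line and $\{U=P\}$ is an upper half-line, and a rule with real or infinite thresholds is optimal. Rational thresholds approximate its cost and value, by dominated convergence.

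Consider the closed convex hull of the (cost, value) pairs of threshold rules, enlarged by allowing higher costs and lower values. By the previous paragraph, no line of finite slope strictly separates the pair from Step 1 from this set. No vertical line does so, because cost $\varepsilon$ is attainable. Hence some base rule has mean cost at most $1+3\varepsilon$ and value at least $v-2/I$ at fee $\kappa$. Let $m$ be its probability of acceptance.

STEP 3: *The modifications.* Put $K'=\ell$ if $v>I^{-1/2}$, and $K'=K$ otherwise. Let $k_*$ be the largest $k\le K'$ with $t_km\le\varepsilon$.

Postponing acceptances costs at most $\varepsilon$. Rejections are postponed only if $v\le I^{-1/2}$. For $\delta\le r_0/4$ we have $\mathbb E_\delta\nu\le\varepsilon$. Larger qualities add at most $t_\ell\Pr(\Delta>1)=o(1)$, by Lemma A.1(c). The checks use at most $4\varepsilon\tau$ users. Therefore $\bar c\le(1+6\varepsilon)(1+4\varepsilon)\le1+11\varepsilon$.

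At fee $3\kappa/4$, the base rule has value at least $v-2/I+\kappa m/4$. A check lowers this value only by implementing a quality below $3\kappa/4$ or discarding one above it, and these losses are negligible. The candidate's value at this fee is $w-\kappa\bar p/4$. Finally, $1/t_*\le2m/\varepsilon+1/t_{K'}$, so
$$2\kappa'/t_*\le\kappa m/4+\varepsilon\kappa/t_{K'} .$$
The last term is at most $\varepsilon v$ if $K'=\ell$, and is $o(1/I)$ if $K'=K$. □

#### Part 2: The Main Surveys

We run one survey for each scale, a device also used by Luby et al. (1993) and Li et al. (2018). Put
$$\bar\psi_j=\int\psi_j\,dG,\qquad H_k=1+\sum_{j=0}^kt_j\bar\psi_j\le5I^{3/4}.$$
The quantity $H_k$ will bound the cost per idea of survey $k$. The next claim says that when this cost is high, no affordable candidate keeps many ideas until scale $k$.

**Claim 2.** *For every candidate and every $|y|\le3b_k$,*
$$H_kS_{k-1}(y)\le C\Lambda^2(1+\bar c).$$

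*Proof.* Let $1\le j\le k$ and $|\theta|\le2b_j$. By Lemma A.2 and Markov's inequality,
$$S_{k-1}(y)\le S_{j-1}(y)\le\big(2/t_{j-1}+25b_j^2\big)\,\mathbb E_\theta[\tau\wedge t_{j-1}].$$
Integrate against $\psi_j(\theta)\,dG(\theta)$ over $|\theta|\le2b_j$. The omitted part of $\bar\psi_j$ is negligible, and $\int\psi_j\,\mathbb E_\theta[\tau\wedge t_{j-1}]\,dG\le\bar c$ by (A.2). Hence $t_j\bar\psi_jS_{k-1}(y)\le C\Lambda(1+\bar c)$. Sum over $j$, using $K=O(\Lambda)$ and $1+t_0\bar\psi_0\le2$. □

For $k=0,\dots,K$, *main survey $k$* has budget $\varepsilon I/(K+1)$. It applies checks $0,\dots,k$ to an idea, stopping at the first that is not passed. If all are passed, it takes three fresh samples. These are $Z_{k+1}$, a mean $Y$ of $t_k$ users, and a mean $Y'$ of $4t_k$ users. The mean charge is at most $6H_k$.

Let $R$ be one of the three *marks*
$$1,\qquad Y-\kappa/2,\qquad (Y-\kappa/2)\,1\{Z_{k+1}>b_{k+1}\}.$$
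For $d=1,2$ put
$$m_d(y)=\int\psi_k(\delta)\,\mathbb E_\delta[R^d]\;\phi\big(y\,|\,\delta,\tfrac1{2t_k}\big)\,dG(\delta).$$
Let $\hat m_1(y)$ be the average over the first $n$ ideas of $1\{\text{all checks passed}\}\,R\,\phi(y|Y',\frac1{4t_k})$. For fixed $n$, it is unbiased for $m_1(y)$. Its variance is at most $\sqrt{t_k}\,m_2(y)/n$, because the kernel is bounded by $\sqrt{t_k}$. So
$$D_n=\sum_{\text{marks}}\int_{-3b_k}^{3b_k}\frac{(\hat m_1-m_1)^2}{m_2}\,dy$$
has mean at most $C\sqrt\Lambda/n$. Apply Lemma A.3 with $\gamma=\varepsilon/(K+1)$. On an event $\mathcal E_1$ of probability at least $1-2\varepsilon$, every main survey has
$$D_n\le C\Lambda^{7/2}H_k/I. \tag{A.4}$$

Now fix a candidate. Let $F\in[0,1]$ be a function of its randomization and its main path up to $t_k$, with $F=0$ unless $\tau>t_{k-1}$. By sufficiency, $q(y)=\mathbb E_\delta[F\mid X_{2t_k}=2t_ky]$ does not depend on $\delta$, so it is known to the firm. We estimate
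$$\int\psi_k\,\mathbb E_\delta R\;\mathbb E_\delta F\,dG=\int q\,m_1\,dy\qquad\text{by}\qquad\int_{-3b_k}^{3b_k}q\,\hat m_1\,dy .$$

**Claim 3.** *On $\mathcal E_1$, simultaneously for all candidates and all such $F$, the error of this estimate is at most a negligible term plus*
$$C\Lambda^{11/4}\Big(\frac{1+\bar c}{I}\int\psi_k\,\mathbb E_\delta[R^2]\,\mathbb E_\delta F\,dG\Big)^{1/2}.$$

*Proof.* Given $X_{2t_k}=2t_ky$, the variable $X_{t_k}$ is $\mathcal N(t_ky,t_k/2)$. This density is at most $\sqrt2$ times that of $\mathcal N(t_ky,t_k)$, which is the law of $X_{t_k}$ under quality $y$. In both cases, the earlier path given $X_{t_k}$ is a Brownian bridge. Thus
$$q(y)\le\sqrt2\,\mathbb E_yF\le\sqrt2\,S_{k-1}(y).$$

The integral of $|m_1|$ outside $[-3b_k,3b_k]$ is negligible. By Cauchy–Schwarz, the square of the remaining error is at most
$$D_n\cdot\sup_{|y|\le3b_k}q(y)\cdot\int q\,m_2\,dy .$$
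The last factor is the integral in the claim. Now use (A.4) and Claim 2, in which the factors $H_k$ cancel. □

We apply Claim 3 three times, always on $\mathcal E_1$.

*Costs.* Use the first mark, and let $F$ be the bracket in (A.2) divided by $2t_k$. Summing over $k$ gives an estimate $\hat c$ with $|\hat c-\bar c|\le C\Lambda^3(1+\bar c)I^{-1/8}$. Call a candidate *admissible* if $\hat c\le1+12\varepsilon$. The candidate of Claim 1 is admissible, and every admissible candidate has $\bar c\le1+13\varepsilon\le2$. From now on we consider only admissible candidates.

*Acceptances.* Use the second mark and $F=1\{t_{k-1}<\tau\le t_k,\text{ accept}\}$. For $|\delta|\le2b_k$ we have $\mathbb E_\delta R^2\le C\Lambda/t_k$, and other qualities contribute negligibly. The error for $a_k$ is thus at most $C\Lambda^{13/4}\sqrt{\bar p/(t_kI)}+O(I^{-5})$. Summing over $k\ge k_*$ and using $13/4<4$,
$$\sum_{k\ge k_*}|\hat a_k-a_k|\le\tfrac12\kappa'\,(\bar p+1/t_*). \tag{A.5}$$

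*Checks.* Use the third mark and $F=1\{\tau>t_k\}$ to estimate $g_{k+1}$. Up to negligible terms, only qualities in $[b_{k+1}/2,\,2b_k]$ matter. For these, $\mathbb E_\delta R^2\le Cb_k\,\mathbb E_\delta R$. By (A.3), the error is at most $C\Lambda^3t_k^{-1/4}\sqrt{u/I}$. Since $u\ge1/I$,
$$\sum_{k>\ell}|\hat g_k-g_k|\le\varepsilon u,\qquad\sum_{1\le k\le\ell}|\hat g_k-g_k|\le\varepsilon u+I^{-9/10}. \tag{A.6}$$

#### Part 3: The Outlier Surveys

The term $I^{-9/10}$ in (A.6) is too large for patient candidates. For them we need a second estimate of
$$\Gamma=\sum_{k=0}^{\ell}g_k=\int(\delta-\kappa/2)\,p^\circ(\delta)\,dG,$$
where $p^\circ$ is the probability of implementation by one of checks $0,\dots,\ell$.

Let $r_j=r_02^{-j}$, and let $J$ be the least index with $r_J\le t_\ell^{-1/2}$. Then $r_J$ is of order $I^{-1/40}$. For a patient candidate, $p^\circ$ has four properties.

* **(P1)** *It is nondecreasing.* For $t<t_\ell$, we have $\tau>t$ exactly when the base rule has not rejected by $t$ or $\nu>t$. Raising the path preserves this event. Implementation by an early check means that, for some $k\le\ell$, we have $\tau>t_{k-1}$, $Z_k>b_k$, and $Z_j\ge-b_j$ for all $j<k$. Raising $\delta$ with all noise held fixed preserves this too.
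* **(P2)** *It is Lipschitz with constant $\sqrt{2t_\ell}$.* The event depends on fixed samples of total size at most $2t_\ell$, so their score has variance at most $2t_\ell$.
* **(P3)** *It is at least $1-\varepsilon$ on $[r_0,\infty)$.* There, $\nu=\infty$ with probability at least $1-e^{-r_0}\ge1-\varepsilon/2$. Except with negligible probability, no check discards the idea and $Z_\ell>b_\ell$.
* **(P4)** *$(1+|\delta|)p^\circ(\delta)$ is negligible for $\delta\le r_J$.* This holds because $r_J\le b_\ell/4$.

Put $\zeta=\Pr(\Delta>r_J/4)+I^{-10}$. Lemma A.1(c) gives
$$\mathbb E[\Delta;\Delta>r_J/4]\le C\Lambda I^{1/20}u,\qquad\zeta\le I^{1/10}u. \tag{A.7}$$

For $j=1,\dots,J$, *outlier survey $j$* has budget $\varepsilon I/(2j^2)$. It follows an idea until time $T=I^{1/4}$, but drops it as soon as
$$X_t\le(r_j-r_i/2)\,t-(j+1)/r_i\quad\text{for some }i\in\{0,\dots,j\}.$$
In this part, let $Y=X_T/T$, and let $Q$ be its law under $G$. The firm observes $Y$ only for survivors. The survival probability $\pi_j(y)$ given $Y=y$ does not depend on $G$. For $y\ge r_j$, the bridge bound gives
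$$\pi_j(y)\ge1-(j+1)e^{-(j+1)}\ge1/2 .$$

For $E\subset(r_j,r_{j-1}]$, let $\hat Q(E)$ be the average of $1\{\text{survives},\,Y\in E\}/\pi_j(Y)$ in survey $j$. For fixed $n$, it is unbiased for $Q(E)$. Define
$$\tilde\Gamma=\int_{(r_J,r_0]}y\,p^\circ(y)\,d\hat Q(y),\qquad z=\mathbb E[Y;Y>r_0].$$
The number $z$ is unknown, but it is the same for all candidates.

**Claim 4.** *There is an event $\mathcal E_2$ of probability at least $1-2\varepsilon$ such that, on $\mathcal E_1\cap\mathcal E_2$, every admissible patient candidate satisfies*
$$|\tilde\Gamma+z-\Gamma|\le9\varepsilon u+C/I .$$

*Proof.* Let $h_j\in[1,1+T]$ be the mean charge in survey $j$.

STEP 1: *The cost of a survey.* A quality $\theta\le-r_i$ meets line $i$ in mean time at most $2(j+1)/r_i^2$. A quality $\theta\le r_j/4$ meets line $j$ in mean time at most $4(j+1)/r_j^2$. Splitting the qualities at the points $-r_i$ gives
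$$h_j\le16(j+1)\Big(1+\sum_{i<j}\frac{G([-r_i,r_i])}{r_i^2}\Big)+T\zeta .$$
For $i<j$ and $|\theta|\le r_i$, Lemma A.2 gives $p^\circ(r_{j-1})\le2p^\circ(\theta)+4r_i^2c(\theta)$. By (P4), $\int p^\circ dG\le C\zeta$. Integrating over $\theta$,
$$p^\circ(r_{j-1})\,G([-r_i,r_i])/r_i^2\le8+C\zeta/r_i^2 .$$
Since $(J+1)\sum_{i<J}r_i^{-2}\le T$ and $\zeta\le\sqrt{2\zeta}$, we obtain from (A.7)
$$p^\circ(r_{j-1})\,h_j\le C(j^2+T\zeta)\le C\big(j^2+I^{3/10}\sqrt u\big). \tag{A.8}$$

STEP 2: *The number of outliers.* Consider the test that runs the procedure of survey $j$ and implements survivors with $Y>r_j$. It implements with probability at least $Q((r_j,\infty))/2$. Up to negligible terms, it implements only qualities above $r_j/2\ge2\kappa$. Lemma A.1(b) gives
$$r_j\,Q((r_j,\infty))\le Ch_ju. \tag{A.9}$$

STEP 3: *Sampling error.* Let $D_n$ be the supremum of $|(\hat Q-Q)((x,r_{j-1}])|^2$ over $x\in[r_j,r_{j-1}]$. Symmetrize with random signs, order the observations by $Y$, and apply Doob's $L^2$ inequality to the partial sums. The weights are at most two, so $\mathbb ED_n\le64\,Q((r_j,\infty))/n$.

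Apply Lemma A.3 with $\gamma=\varepsilon/(2j^2)$, and then (A.9). On an event $\mathcal E_2$ of probability at least $1-2\varepsilon$, every outlier survey has $D_n\le Cj^6h_j^2u/(r_jI)$.

By (P1) and (P2), the function $yp^\circ(y)$ on $(r_j,r_{j-1}]$ is a mixture of indicators of intervals $(x,r_{j-1}]$, with total weight $r_{j-1}p^\circ(r_{j-1})$. By (A.8), its integral against $\hat Q-Q$ is therefore at most
$$r_{j-1}p^\circ(r_{j-1})\sqrt{D_n}\le Cj^52^{-j/2}\big(\sqrt{u/I}+I^{-1/5}u\big)$$
in absolute value. These bounds are summable in $j$, so
$$\big|\tilde\Gamma-\mathbb E[Yp^\circ(Y);r_J<Y\le r_0]\big|\le\varepsilon u+C/I .$$

STEP 4: *Bias.* Compare $\Gamma$ with $\mathbb E[Yp^\circ(Y);Y>r_J]$. By (P4), removing the restriction $Y>r_J$ has a negligible effect, and qualities $\Delta\le r_J/4$ contribute negligibly to both terms. For larger qualities, (P2) gives
$$|Yp^\circ(Y)-(\Delta-\kappa/2)p^\circ(\Delta)|\le\kappa+|Y-\Delta|\,\big(1+\Delta\sqrt{2t_\ell}\big).$$
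The noise $Y-\Delta$ is independent of $\Delta$ and has standard deviation $I^{-1/8}$. By (A.7), the two terms differ by $O(I^{-1/40}u)\le\varepsilon u$.

Finally, (P3) gives $(1-\varepsilon)z\le\mathbb E[Yp^\circ(Y);Y>r_0]\le z$. The middle term is at most $\Gamma+\varepsilon u\le6u$, by (A.3). So it is within $7\varepsilon u$ of $z$. Adding the three errors proves the claim. □

#### Part 4: Completing the Proof

*Selection.* Run all the surveys. They use at most $2\varepsilon I$ ideas and $2\varepsilon I$ users. If some survey completes no idea, or no candidate is admissible, implement nothing.

Otherwise put $\hat\Gamma=\sum_{k=1}^\ell\hat g_k$. Let the subscript "ref" denote the first admissible patient candidate, if there is one. Define
$$\hat w=\sum_{k\ge k_*}\hat a_k+\sum_{k>\ell}\hat g_k+\begin{cases}\tilde\Gamma-\tilde\Gamma_{\rm ref}+\hat\Gamma_{\rm ref}&\text{for a patient candidate,}\\ \hat\Gamma&\text{otherwise.}\end{cases}$$
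Select the first admissible candidate whose score $\hat w-\kappa'/t_*$ is within $1/I$ of the supremum over admissible candidates. Given the data, this supremum is finite.

Work on $\mathcal E_1\cap\mathcal E_2$. Let $\xi=\hat\Gamma_{\rm ref}-(\Gamma_{\rm ref}-g_0)$, or $\xi=0$ if there is no reference candidate. Every admissible candidate satisfies
$$|\hat w-(w-g_0+\xi)|\le\kappa'(\bar p+1/t_*)+19\varepsilon u+C/I. \tag{A.10}$$
For a patient candidate, this follows from (A.5), the first bound in (A.6), and two uses of Claim 4. For any other candidate, use (A.5) and (A.6), which also gives $|\xi|\le\varepsilon u+I^{-9/10}$. In that case $t_*\le t_\ell$, so $2I^{-9/10}\le\kappa'/(2t_*)$.

The shift $\xi-g_0$ is common to all candidates. Apply (A.10) to the selected candidate and to the candidate of Claim 1, and use $\kappa'\le\kappa/4$. The selected candidate then satisfies
$$\int(\delta-\kappa/4)\,p\,dG\ \ge\ w+\kappa'\bar p\ \ge\ (1-39\varepsilon)v-C/I. \tag{A.11}$$

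*Testing.* Set aside $(1-3\varepsilon)I$ users. Apply the selected test in turn to $\lfloor(1-17\varepsilon)I\rfloor$ unused ideas. Start an idea only if at least $2t_K$ of these users remain, which is enough to finish it. Let $S_0$ be the set of ideas that the test would implement.

Condition on survey data in $\mathcal E_1\cap\mathcal E_2$. The cost of testing all these ideas has mean at most $(1-4\varepsilon)I$ and variance $O(I^{7/4})$. By Chebyshev's inequality, each idea is started with probability at least $1-\varepsilon$. Whether it is started is independent of its own quality and path. Write $\Sigma=\sum_{i\in S_0}\Delta_i$. By (A.11) and Jensen's inequality, the conditional mean of $(\Sigma-\kappa|S_0|/4)^+$ is at least
$$(1-19\varepsilon)\big((1-39\varepsilon)Iv-C\big)^+. \tag{A.12}$$

*The final experiment.* If $S_0$ is nonempty, divide the last $\varepsilon I$ users equally among its ideas. The sum of their fresh sample means is normal with mean $\Sigma$ and standard deviation $|S_0|/\sqrt{\varepsilon I}$. Implement all of $S_0$ if this sum exceeds $\kappa|S_0|/8$, and otherwise implement nothing.

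The threshold lies $\sqrt\varepsilon\Lambda^4/8$ standard deviations from both $0$ and $\kappa|S_0|/4$. Hence, given $S_0$ and $\Sigma$, the expected payoff is at least $(\Sigma-\kappa|S_0|/4)^+$ less a negligible term. This holds whether or not the surveys succeeded. Since $\Pr(\mathcal E_1\cap\mathcal E_2)\ge1-4\varepsilon$, (A.12) gives (A.1). □

### A.4 Proof of Theorem 2

#### Part 1: Two Bounds on Power

Call a sequence of tests *selective* if $c(0)\le1+o(1)$ and $p(0)\to0$. Put $p^*(\delta)=1-e^{-\delta^2/2}$.

**Lemma A.4.** *A selective sequence has $p(\delta)\le p^*(\delta)+o(1)$, uniformly on compact subsets of $(0,\infty)$. It cannot have both $p(1)\to p^*(1)$ and $p(2)\to p^*(2)$.*

*Proof.* Let $R_\delta=\delta X_\tau-\delta^2(\tau-1)/2$, and let $E$ be the event of not implementing. Wald's identities give $|\mathbb E_0[X_\tau;E]|\le\sqrt{c(0)p(0)}$. Hence $\mathbb E_0[R_\delta;E]\ge-o(1)$. By a change of measure,
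$$e^{\delta^2/2}(1-p(\delta))=\mathbb E_0[e^{R_\delta};E]\ge1-o(1)+\mathbb E_0[e^{R_\delta}-1-R_\delta;E].$$
The last term is nonnegative, which proves the first assertion.

The display also shows that $p(\delta)\to p^*(\delta)$ forces $R_\delta\to0$ in $P_0$-probability. If this holds at $\delta=1$ and $\delta=2$, then $\tau\to1$ and $X_\tau\to0$ in probability. By continuity of paths, $X_1\to0$ in probability. This is impossible, since $X_1$ is standard normal. □

The next proof uses a self-similar supermartingale, in the manner of Davis (1976). Its boundary is a $t$-statistic of one, which is also the critical square-root boundary in Shepp (1967).

**Lemma A.5.** *For every $a>0$, a selective sequence has*
$$\limsup\int_a^\infty p(\delta)\,\delta^{-3}\,d\delta\le\sqrt{\pi e/2}.$$

*Proof.* Let $\omega(z)=0$ for $z\le1$, and
$$\omega(z)=2(z^2-1)\int_1^z\frac{\phi(1)-y\phi(y)}{\phi(y)(y^2-1)^2}\,dy\qquad\text{for }z>1.$$
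The integrand is nonnegative and bounded near one. So $\omega\ge0$ is continuously differentiable. Differentiation gives $\omega''-z\omega'+2\omega=2$ for $z>1$. Also $\omega(z)\phi(z)\sim2\phi(1)z^{-3}$ as $z\to\infty$.

Thus $W(t,x)=t\,\omega(x/\sqrt t)$ satisfies $W_t+\frac12W_{xx}=1\{x>\sqrt t\}$ off the curve $x=\sqrt t$. By Itô's formula and Fatou's lemma, $W(t,X_t)-t$ is a $P_0$-supermartingale for $t>0$. Moreover $\mathbb E_0W(t,X_t)=t\int\omega\phi\to0$ as $t\to0$.

Fix $T$. Let $\tau'=\tau$ if the test discards the idea before $T$, and let $\tau'=T$ otherwise. The event $E=\{\tau'=T\}$ is determined at time $T$ and contains the event of implementation. Optional stopping gives
$$\mathbb E_0[W(T,X_T);E]\le\mathbb E_0\tau'\le c(0)+Tp(0).$$
With $A=a\sqrt T$, a change of measure gives
$$\int_a^\infty p(\delta)\delta^{-3}d\delta\le T\,\mathbb E_0\big[k(X_T/\sqrt T);E\big],\qquad k(z)=\int_A^\infty y^{-3}\frac{\phi(z-y)}{\phi(z)}\,dy .$$

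Let $T$ be large. For $z\le A/3$ we have $Tk(z)\le Te^{-A^2/6}$, which tends to zero. For $z>A/3$ we have $\phi(z)k(z)\le(z-\sqrt z)^{-3}+\Phi(-\sqrt z)$. So there is a deterministic $\eta_T\to0$ such that, for all $z$,
$$Tk(z)\le\frac{1+\eta_T}{2\phi(1)}\,T\omega(z)+\eta_T .$$
Take the limit along the sequence, and then let $T\to\infty$. The result follows because $1/(2\phi(1))=\sqrt{\pi e/2}$. □

#### Part 2: The Hard Priors

Fix $M$, and let $\delta$ range over a compact set $\mathcal D\subset(0,\infty)$. All $o(1)$ terms below are uniform on $\mathcal D$. Put $\lambda=2M/(\delta p^*(\delta))$. Under the prior $G_\delta$, an idea is an *outlier* of quality $\delta-I^{-1/2}$ with probability $\lambda/I$. Otherwise it is *ordinary*, with quality $-I^{-1/2}$. Add $I^{-1/2}t$ to every path, so that the two drifts are $\delta$ and $0$.

We first bound the informed value. Fix a small $\eta>0$. Discard an idea when its path hits $\delta t/2-(1-\eta)\delta/2$, and implement it if this has not happened by time $I^{1/4}$. An ordinary idea has cost at most $1-\eta$ and is implemented with negligible probability. An outlier is implemented with probability at least $1-e^{-(1-\eta)\delta^2/2}$.

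Test the ideas in turn while at least $I^{1/4}$ users remain. By Chebyshev's inequality, all are tested with probability tending to one. Since $\kappa\to0$ and $\eta$ is arbitrary,
$$V_\kappa(G_\delta)\ge2M-o(1).$$
In particular, $G_\delta$ is among the priors in the definition of $\rho_I(M)$ for large $I$.

Now take any sequence of strategies. We may assume that $\Pi(G_\delta)\ge0$ on $\mathcal D$, since otherwise the guaranteed share is negative. The expected number of ordinary ideas implemented is then at most $\lambda\delta\sqrt I$.

Define two tests by putting a given idea in a uniformly random position and simulating the other ideas.

* In test 0, the others are all ordinary. This test does not depend on $\delta$.
* In test 1, the others are drawn from $G_\delta$, conditioned to contain an outlier.

Both sequences of tests are selective. The conditioning events have probabilities bounded away from zero, so $p_0(0)$ and $p_1(0)$ are $O(I^{-1/2})$. The hard budget gives $c_0(0)\le1$ and
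$$(1-\lambda/I)\big(1-(1-\lambda/I)^{I-1}\big)\,c_1(0)\le1-(1-\lambda/I)^I .$$

Counting only the gains from outliers,
$$\Pi(G_\delta)\le\lambda\delta\big[e^{-\lambda}p_0(\delta)+(1-e^{-\lambda})p_1(\delta)\big]+o(1).$$
Applying Lemma A.4 to $p_1$ gives
$$\frac{\Pi(G_\delta)}{V_\kappa(G_\delta)}\le1-e^{-\lambda}\Big(1-\frac{p_0(\delta)}{p^*(\delta)}\Big)+o(1). \tag{A.13}$$

#### Part 3: Completing the Proof

For part 2, take $\mathcal D=\{1,2\}$. If the guaranteed share were at least $1-o(1)$ along a subsequence, (A.13) would force $p_0(\delta)\to p^*(\delta)$ at both points. This contradicts Lemma A.4.

For part 3, take $\mathcal D=[M^{1/4},1]$. There $p^*(\delta)\ge\delta^2/3$ and $\lambda\le6M^{1/4}$. So the right side of (A.13) is at most $6M^{1/4}+3p_0(\delta)/\delta^2+o(1)$. By Lemma A.5,
$$\min_{\delta\in\mathcal D}\frac{p_0(\delta)}{\delta^2}\le\frac{4\sqrt{\pi e/2}+o(1)}{\log(1/M)} .$$
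The bound follows because $12\sqrt{\pi e/2}<25$.

For part 1, Theorem 1 gives $\rho_I(M)\ge1-\varepsilon-C(\varepsilon)/M$ for every $\varepsilon$. Part 2 gives the matching upper bound. □

### A.5 Additional Proofs

**Proof of Corollary 1.** Return to the original unit of users, keep $\sigma=1$, and put $n=N/I$. Constants may now depend on $G$. Let $F_x(n)$ be the supremum of the value at fee $x$ over tests with $\bar c\le n$. The proof of Lemma A.1(a) gives $V_0\le IF_0(n)$. With $\varepsilon$ rescaled as in Theorem 1, (A.1) says that $\Pi\ge(1-\varepsilon)IF_\kappa(n)-Cs$. We show that $F_0(n)-F_\kappa(n)=o(F_0(n)+s/I)$. This yields
$$\Pi\ge(1-\varepsilon-o(1))\,IF_0(n)-Cs, \tag{A.14}$$
which implies the corollary.

We have $F_0(1)>0$, because the posterior mean is positive after a large enough signal. For $n\ge1$ it suffices to note that $F_0-F_\kappa\le\kappa\to0$. So let $n\le1$, and put
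$$R(n)=n+\mathbb E[\Delta^+\min\{1,n\Delta^2\}].$$
Choose $A\ge1$ with $G([-A,A])\ge1/2$ and $\mathbb E[\Delta;\Delta\ge-A]=-2\mu<0$.

A test with $\bar c\le n$ has $c(\theta)\le2n$ for some $\theta\in[-A,A]$. With $\beta=\mu/\mathbb E|\Delta|$, Lemma A.2 gives
$$|p(\delta)-p(\theta)|\le\beta p(\theta)+C\min\{1,n(1+\delta^2)\}.$$
Therefore
$$\int\delta p\,dG\le-\mu p(\theta)-A\int_{\delta<-A}p\,dG+CR(n).$$
In particular $F_0(n)\le CR(n)$. If the test's value is nonnegative, the two displays also give $\bar p\le CR(n)$. Hence $F_0-F_\kappa\le C\kappa R(n)$.

Randomization gives $F_0(n)\ge nF_0(1)$. Summing Lemma A.1(c), in the present units, over the powers of two $r\in[1,s]$ gives
$$R(n)\le2n+\sum_r4nr^2\,\mathbb E[\Delta;\Delta>r]\le C\Lambda^2\big(F_0(n)+s/I\big).$$
Since $\kappa\Lambda^2=\Lambda^6/\sqrt N\to0$, this proves (A.14). □

**Proof of Corollary 2.** Keep the notation of the previous proof, and note that $s\to\infty$. In the units of Section A.1, consider the test that discards an idea when $X_t\le t-1/4$, and implements it if this has not happened by time $(\log s)^2$.

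Qualities at most $1/2$ have cost at most $1/2$. The other qualities add $O(s^{-\alpha}(\log s)^2)=o(1)$ to the mean cost. Qualities above $2$ are implemented with probability at least $1-e^{-1/2}$. The loss on negative qualities is $O(e^{-(\log s)^2/4})=o(s^{-\alpha})$.

In the original units, it follows that $F_0(n)\ge c's^{1-\alpha}$ for some $c'>0$. By assumption $Is^{-\alpha}\to\infty$, so $IF_0(n)/s\to\infty$. Then (A.14) gives $\Pi\ge(1-\varepsilon-o(1))IF_0(n)$, which proves the first assertion.

Let $f(n)$ be the value of an optimal static test with $n$ users. Under our assumptions, Theorem 2 of Azevedo et al. (2020) states that, as $n\to0$,
$$f'(n)\sim\tfrac12\alpha c\,\big(2(\alpha-1)\log s\big)^{-(\alpha-1)/2}\,n^{(\alpha-3)/2},\qquad s=n^{-1/2}.$$
We have $f(0+)=0$, because $f(n)\le CR(n)$. Integration shows that $f(n)$ is asymptotic to a constant times $s^{1-\alpha}(\log s)^{-(\alpha-1)/2}$.

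Thus $f$ is nondecreasing, bounded, and regularly varying at zero with an index in $(0,1)$. For small $n$, this implies $f(x)\le f(n)(1+2x/n)$ for all $x\ge0$. Summing over ideas gives $V^{\rm static}\le3If(n)$, and the second assertion follows. □

**Proof of Proposition 1.** Use the units of Section A.1. Let $G_\pm$ be the point masses at $\pm2\kappa_0$, and let $q_\pm$ be the expected fractions of ideas implemented under them. We have $V_{\kappa_0}(G_+)=I\kappa_0\to\infty$. So the guarantee at $G_+$ requires $q_+\ge1/5$ for large $I$.

The Kullback–Leibler divergence between the two laws of the data is at most $(4\kappa_0)^2I/2=0.08\Lambda$. Apply the data processing inequality to the decision on a uniformly chosen idea. This gives
$$q_+\log(1/q_-)-\log2\le0.08\Lambda,$$
so $q_-\ge I^{-2/5}/32$. Hence $\Pi(G_-)=-2\kappa_0Iq_-\to-\infty$, whereas the guarantee requires $\Pi(G_-)\ge-C$. □
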